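# SCARCITY-PRESERVING JACOBIAN REPRESENTATIONS CAN REQUIRE SUPERLINEARLY MANY EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule describes the Jacobian of a numerical program by a directed acyclic graph whose edge labels are local partial derivatives. When the labels vary independently, the attainable Jacobians form a set of some dimension $d$. This dimension can be far below the number of edges and the number of nonzero entries, a phenomenon known as scarcity. One would like to replace the graph by one with $O(d)$ edges that yields the same Jacobians and has the same dimension.

We show that this is impossible in general. We also determine the worst case up to a constant factor when the depth $h$ lies between 3 and a fixed small power of $d$. Every graph with independent labels has a replacement with at most $dh$ edges. Some need $\Omega(dh)$ edges, and hence $d^{1+\varepsilon}$ edges for a fixed $\varepsilon>0$. The lower bound admits arbitrary new graphs, real constants, and formulas for the new labels. It persists if the dimension may grow by the factor $1+1/(8h)$.

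On an open set of labels, all but $d$ edges can always be made constant. Our bound shows that the resulting linearities cannot in general be folded away, and that minimizing the number of variable edges can force polynomially more additions per Jacobian-vector product. If the dimension is kept exactly and the new labels are computed without division, as in vertex, edge, and face elimination, then in our examples $\Omega(dh)$ edges must even remain variable.

**Key words.** Jacobian accumulation, scarcity, linearities, constant folding, linear circuits, lower bounds

**AMS subject classifications.** 65D25, 68Q17, 05C20

## 1. The Problem.

Suppose that the Jacobian of a function $\boldsymbol f:\mathbb R^n\to\mathbb R^m$ at one point is to be multiplied with many vectors. It then pays to simplify the linearized computational graph first. Accumulating the full matrix need not be the best simplification. For instance, the function

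$$y_i=g_i(x_i)+u_i\big(w_1(x_1)+\dots+w_n(x_n)\big),\qquad i=1,\dots,n,$$

has a dense Jacobian, which is the sum of a diagonal and a rank-one matrix. For $n\ge3$ such matrices form a set of dimension $3n-1$, and they are described by a graph with $3n$ edges. A rescaling turns one label into 1. This leaves one variable edge per degree of freedom and one trivial edge. Accumulation would discard the structure and produce $n^2$ edges.

Griewank [8] and Griewank and Vogel [9] call such Jacobians *scarce*. They look for transformations that shrink the graph without enlarging the set of attainable matrices. The dimension $d$ of this set is a lower bound on the number of variable edges, and so it is the natural target.

Naumann and Utke [15] classify labels as trivial, constant, or variable, and they reduce graphs by constant folding. Their final section discusses how folding and face elimination might be combined with the preservation of scarcity, and whether it is reasonable to count multiplications while ignoring additions. Their classification suggests a plan in two steps:

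1. Turn every redundant label into a constant, so that $d$ variable edges remain.
2. Eliminate the linearities so created, so that $O(d)$ edges remain.

The first step is always possible on an open set of labels. Our main result is that the second can fail by a polynomial factor, whatever transformations are used. For graphs of depth $h$ with independent labels, $dh$ edges always suffice. For $3\le h\le d^{1/C}$, with an absolute constant $C$, some graphs need $\Omega(dh)$ edges.

Earlier work on small representations fixes a repertoire of transformations. It includes the heuristics of Lyons, Safro, and Utke [12] and the reduction rules of Mosenkis and Naumann [13]. Bentert et al. [2] prove that minimizing the edge count by vertex elimination is NP-complete. Crane et al. [4] add approximation lower bounds and exact solvers. In algebraic complexity, Gesmundo et al. [7] study the variety of matrices attached to a linear circuit and note that its dimension is often smaller than the edge count. For graphs with independent labels, we know of no earlier lower bound that covers all scarcity-preserving representations and exceeds the dimension by an unbounded factor. Independence matters here: a linear function has dimension zero and may still need many edges.

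Our lower bounds measure the cost of *keeping the dimension low*. They do not say that the Jacobians in question are expensive to apply. In our examples the accumulated matrix is sparse, and giving up slightly more scarcity makes it cheap.

Section 2 fixes the model and collects the tools. Section 3 contains the theorems and their proofs. Section 4 examines three instances of the construction, and Section 5 discusses consequences and open questions.

## 2. Background.

### 2.1. Graphs and Representations.

A *graph* $G$ is a finite directed acyclic multigraph with $n$ designated inputs, which have no incoming edges, and $m$ designated outputs, which have no outgoing edges. Each edge is either *variable* or carries a real *constant*. The constants $\pm1$ are *trivial*. We write $E_v(G)$ for the set of variable edges and call $G$ *free* if all its edges are variable. The *depth* is the largest number of edges on a path.

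For labels $c\in\mathbb R^{E_v(G)}$, the entry of $J_G(c)\in\mathbb R^{m\times n}$ at a given input and output is the sum, over all paths between them, of the products of the labels. The *dimension* of $G$ is

$$\dim G=\max_c\ \operatorname{rank}DJ_G(c).$$

The maximum is attained on a dense open set. It equals the dimension of the Zariski closure $X_G$ of the image of $J_G$, which is an irreducible variety.

A *representation* of $G$ is a graph $H$ with the same inputs and outputs, together with a continuously differentiable map $\varphi$ on a nonempty open set $U\subseteq\mathbb R^{E_v(G)}$, such that

$$J_H(\varphi(c))=J_G(c)\qquad\text{for all }c\in U.$$

We call $\varphi$ the *preaccumulation*, and we do not charge for it. Differentiability is no restriction. If merely $J_G(U)$ lies in the image of $J_H$, then a semialgebraic $\varphi$ can be selected on an open box, and it is continuously differentiable on a smaller open set [5, Chapters 6 and 7].

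The chain rule gives

$$\operatorname{im}DJ_G(c)\subseteq\operatorname{im}DJ_H(\varphi(c)),\qquad\text{and hence}\qquad \dim G\le\dim H\le|E_v(H)|.\tag{2.1}$$

The representation is *scarcity-preserving* if $\dim H=\dim G$. In that case $X_H=X_G$, because $X_G\subseteq X_H$ and both varieties are irreducible. This usage follows the definition of scarcity by dimension in [8, 9]. In [15] the term is used more loosely, for steps that do not increase the number of nontrivial labels.

### 2.2. Transformations and Tools.

Vertex elimination, edge elimination, and constant folding produce representations with a polynomial $\varphi$. So does an incomplete face elimination sequence [14]. To see this, replace each labeled vertex of the directed line graph by an edge with that label, and make the connecting edges trivial. Rerouting and the rescaling of vertices [9, 12] involve divisions and produce a rational $\varphi$.

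A Jacobian-vector product on $H$ takes one multiplication per nontrivial edge, and $k-1$ additions at each vertex with $k\ge1$ incoming edges.

The *zero pattern* of a list of polynomials at a point records which of them vanish there. We use the following theorem of Rónyai, Babai, and Ganapathy [16]:

> A list of $k$ polynomials of degree at most $\delta$ in $s$ variables has at most $\binom{k\delta+s}{s}\le(k\delta+1)^s$ zero patterns.

Two ingredients of our construction are borrowed from extremal graph theory. Paths are made unique by giving them directions in strictly convex position, as in Hesse [10] and Coppersmith and Elkin [3]. Many copies of a graph are made to share their unwanted input-output pairs, as in the induced packings of Ruzsa and Szemerédi [17], Frankl and Füredi [6], and Alon, Moitra, and Sudakov [1]. Our packing uses a random cover-free family, a notion that goes back to Kautz and Singleton [11]. We prove the versions that we need.

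## 3. Linearities and Scarcity.

The upper bound is elementary.

**THEOREM 1.** *Let $G$ be a free graph of dimension $d\ge1$ and depth at most $h$.*

*(a) A subgraph with at most $dh$ edges is a scarcity-preserving representation of $G$ with rational preaccumulation.*

*(b) On some open set of labels, $G$ has a representation with exactly $d$ variable edges and at most $\min\{dh,\ 4d^2+d\}$ edges in total.*

The main result is that the factor $h$ cannot be avoided.

**THEOREM 2.** *There are absolute constants $\gamma>0$ and $C$ with the following property. For all integers $h\ge3$ and $D\ge h^C$ there is a free graph $G$ of depth at most $h$ and dimension $d$, with $\gamma D\le d\le D$, such that:*

*(a) Every representation $H$ with $\dim H\le(1+\frac1{8h})\,d$ has at least $\gamma hd$ edges. This includes every scarcity-preserving representation and every representation with at most $(1+\frac1{8h})\,d$ variable edges.*

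*(b) Every scarcity-preserving representation whose preaccumulation is polynomial, or merely analytic in a neighborhood $U$ of $c=0$, has at least $hd/8$ variable edges.*

*(c) The matrix $J_G$ has at most $(1+\frac2h)\,d$ nonzero entries. There is also a scarcity-preserving representation with rational preaccumulation that has at most $(1+\frac2h)\,d$ variable edges and only trivial edges otherwise.*

Thus, for $h\ge 3$ and $D\ge h^C$, the smallest scarcity-preserving representation of a free graph of dimension at most $D$ and depth at most $h$ has $\Theta(Dh)$ edges in the worst case.

The idea behind Theorem 2 is as follows. We arrange that certain entries of the Jacobian are monomials, and that most labels cancel from certain quotients of these entries. The canceled edges contribute little to the dimension. Their endpoints, however, decide which relations hold among the quotients. A representation that keeps the relations must therefore store the endpoints. The other nonzero entries could raise the dimension, so we let many copies of the construction share them.

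### 3.1. Removing Redundant Edges.

The *level* of an edge is the largest number of edges on a path that ends with it. Levels increase strictly along every path. Hence $J_G$ is an affine function of the labels of any one level.

**ALGORITHM 1** (level sweep). *Work over the field $\mathbb R(c)$ and start with the labels $c'=c$. For $j=1,\dots,h$:*

*(1) Write $J_G(c')=J_0+\sum_e c'_eT_e$, where $e$ runs through level $j$ and $T_e=\frac{\partial J_G}{\partial c_e}(c')$.*

*(2) Select a basis of the span of these $T_e$ from among them.*

*(3) Express $\sum_e c'_eT_e$ in this basis. Use the coefficients as new labels of the selected edges, and set the other labels of level $j$ to zero.*

*Proof of Theorem 1.* (a) The matrices $J_0$ and $T_e$ do not depend on the labels of level $j$, so step 3 leaves the Jacobian unchanged. All minors of order $d+1$ of $DJ_G$ vanish identically, so step 2 selects at most $d$ edges. Later rounds do not touch level $j$. The edges with nonzero final labels therefore form a subgraph $G_0$ with at most $dh$ edges. It represents $G$ wherever the denominators do not vanish. We have $\dim G_0\le d$ because $G_0$ is a subgraph, and equality follows from (2.1).

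(b) Choose labels $c^0$, zero outside $G_0$, and a set $B$ of $d$ edges of $G_0$ whose columns in $DJ_G(c^0)$ are independent. The rank of $DJ_G$ is $d$ near $c^0$. By the constant rank theorem, a small neighborhood of $c^0$ is mapped onto a $d$-dimensional manifold, on which the labels in $B$ are local coordinates when all others are frozen at $c^0$. Freezing these labels and deleting the edges outside $G_0$ gives a representation with $d$ variable edges and at most $dh$ edges.

For the second bound, give each variable edge its own tail and head. Connect every input and every such head to every such tail and every output, using as label the sum over the corresponding paths of constant edges. Omit zero labels. This gives at most $(n+d)(m+d)+d$ edges, where $n$ and $m$ need only count the nonzero columns and rows. In a free graph the columns can be scaled independently, and so can the rows. Hence $n,m\le d$. □

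The nonzero minor used in part (b) has degree at most $d$ in each label, so $c^0$ can be taken with entries in $\{0,\dots,d\}$. Such an integer is produced by $O(\log(d+1))$ trivial edges. Hence $d$ is also the exact minimum number of *nontrivial* edges in a representation of a free graph.

### 3.2. A Block with Unique Paths.

Fix integers $a\ge2$ and $q\ge2$, and put

$$\ell=a-1,\qquad \Delta=8\ell aq^2,\qquad M=\ell\Delta^2+1,\qquad \Gamma=\mathbb Z_M^2 .$$

For $1\le k\le\Delta$ let $v_k=(k,k^2)\in\Gamma$. For $j\le\ell$ these directions satisfy

$$v_{k_1}+\dots+v_{k_j}=j\,v_k\quad\Longrightarrow\quad k_1=\dots=k_j=k.\tag{3.1}$$

Indeed, all coordinates involved are below $M$. The equation therefore holds over the integers, and it gives $\sum_\nu(k_\nu-k)^2=0$.

A *strand* is a pair $i=(b,k)$ with $b\in\Gamma$ and $1\le k\le\Delta$. There are $P=M^2\Delta$ strands. Assign to each strand a *word*

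$$\omega_i:\{0,\dots,\ell\}\times\mathbb Z_a\to\{1,\dots,q\},$$

which consists of $a^2$ letters. The *block* determined by these words has inputs $x(i,p)$ and outputs $y(i,p)$ for all strands $i$ and all $p\in\mathbb Z_a$. Its intermediate vertices are

$$\mathrm{in}(\tau,g,p,\alpha),\quad \mathrm{out}(\tau,g,p,\alpha)\qquad(1\le\tau\le\ell,\ g\in\Gamma,\ p\in\mathbb Z_a,\ 1\le\alpha\le q).$$

It has two kinds of edges, all of them variable.

- *Shared edges.* For each *shift* $\sigma\in\{0,1\}$ and all $\tau,g,p,\alpha,\beta$ there is an edge
$$\mathrm{in}(\tau,g,p,\alpha)\to\mathrm{out}(\tau,g,p+\sigma,\beta).$$
These edges do not depend on the words. Their number is $2\ell M^2aq^2=P/4$.

- *Links.* For $i=(b,k)$, $0\le\tau\le\ell$, and $p\in\mathbb Z_a$, put $\alpha=\omega_i(\tau,p)$. The link $(i,\tau,p)$ is the edge
$$\mathrm{out}(\tau,\ b+\tau v_k,\ p,\ \alpha)\to\mathrm{in}(\tau+1,\ b+(\tau+1)v_k,\ p,\ \alpha).$$
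For $\tau=0$ its tail is $x(i,p)$ instead, and for $\tau=\ell$ its head is $y(i,p)$ instead.

The depth is $2\ell+1=2a-1$. We say that $x(i,p)$ is *matched* with $y(i,p)$ and with $y(i,p-1)$. The matched pairs of one strand form a cycle of length $2a$.

**PROPOSITION 1.** *For $\sigma\in\{0,1\}$ there is exactly one path $\pi(i,p,\sigma)$ from $x(i,p)$ to $y(i,p-\sigma)$. It consists of the links $(i,\tau,p+\sigma\tau)$ and of shared edges with shift $\sigma$. Each link lies on exactly two such paths. They belong to the strand of the link, have different values of $\sigma$, and share no other edge.*

*Proof.* A path from $x(i,p)$ to $y(i,p-\sigma)$ alternates between $\ell+1$ links and $\ell$ shared edges. Its first and last links belong to $i=(b,k)$. Shared edges do not change the coordinate $g$, so the remaining $\ell-1$ links move $g$ from $b+v_k$ to $b+\ell v_k$. By (3.1) they all have direction $v_k$. It follows that they all belong to strand $i$.

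The shifts of the shared edges sum to an integer in $\{0,\dots,\ell\}$ that is congruent to $-\sigma\equiv\sigma\ell$ modulo $\ell+1$. Hence every shift equals $\sigma$. This determines the links, and consecutive links are joined by exactly one shared edge.

The link $(i,\tau,p)$ lies on $\pi(i,p,0)$ and on $\pi(i,p-\tau,1)$, and on no other of these paths. A link $(i,\tau',p)$ common to both has $\tau'\equiv\tau$ modulo $a$, so $\tau'=\tau$. Their shared edges have different shifts. □

### 3.3. Overlaying Many Blocks.

A block has $Q=aP$ inputs and $Q$ outputs. Put $r=\lceil10\log_2Q\rceil$.

**PROPOSITION 2.** *There are subsets $S_x$ and $S_y$ of $\{1,\dots,r\}$, one for each input and each output of a block, such that $S_x\cap S_y=\emptyset$ for matched pairs and*

$$\sum_{(x,y)\text{ unmatched}}2^{-|S_x\cap S_y|}\le Q .$$

*Proof.* Put each element into each $S_x$ independently with probability $1/3$. Let $S_y$ be the complement of $S_{x'}\cup S_{x''}$, where $x'$ and $x''$ are the two inputs matched with $y$. For an unmatched pair, the elements lie in $S_x\cap S_y$ independently with probability $4/27$. The expectation of $2^{-|S_x\cap S_y|}$ is therefore $(25/27)^r$. This is at most $1/Q$, since $(25/27)^{10}<1/2$. The sum has at most $Q^2$ terms, so its expectation is at most $Q$. □

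Fix such sets. They do not depend on the words. Take one block for each $z\in\{0,1\}^r$, each with its own words. From now on $i$ ranges over all

$$N=2^rP$$

strands of all blocks, and $\omega$ denotes the list of their words. There are $q^{a^2N}$ choices of $\omega$. The blocks have $N/4$ shared edges and $a^2N$ links in total.

Identify the input $x$ of block $z$ with the input $x$ of block $z'$ whenever $z$ and $z'$ agree outside $S_x$. Treat the outputs in the same way, using the sets $S_y$. A pair $(x,y)$ in block $z$ then occupies a position in the Jacobian. This position determines $x$, $y$, and the coordinates of $z$ outside $S_x\cap S_y$, and it is determined by them.

- Positions occupied by matched pairs are called *exposed*. Each comes from a single block, so there are exactly $2aN$ of them.
- Positions occupied by unmatched pairs are called *masked*. By Proposition 2 there are at most $2^rQ=aN$ of them.

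Add a direct variable edge from input to output at every masked position. The result is the free graph $G_\omega$. Its inputs, outputs, exposed positions, and masked positions do not depend on $\omega$. Moreover $n,m\le aN$.

No path passes through an input or an output, so every path other than a direct edge stays within one block. Consequently the Jacobian vanishes outside the exposed and masked positions. By Proposition 1, each exposed entry is the product of the labels along one path $\pi=\pi(i,p,\sigma)$. We write $Y[\pi]$ for the entry of a matrix $Y$ at that position.

With $J=J_{G_\omega}(c)$, consider the quotient

$$\kappa_i=\prod_{p\in\mathbb Z_a}\frac{J[\pi(i,p,1)]}{J[\pi(i,p,0)]}=\prod_{e\text{ shared}}c_e^{\,W_{ie}}.\tag{3.2}$$

All links cancel by Proposition 1. The exponent $W_{ie}$ is $+1$ if $e$ lies on some $\pi(i,p,1)$, it is $-1$ if $e$ lies on some $\pi(i,p,0)$, and it is $0$ otherwise. The matrix $W$ has $N$ rows and $N/4$ columns. Row $i$ depends only on $\omega_i$.

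Conversely, *the support of row $i$ determines $\omega_i$*. For each $1\le\tau\le\ell$ and each $p$, it contains exactly one edge of shift 0 with these coordinates. That edge has $\alpha=\omega_i(\tau-1,p)$ and $\beta=\omega_i(\tau,p)$.

Let $\mathcal T$ be the space of matrices supported on the exposed and masked positions. For labels $c$ that are all nonzero, define $L:\mathbb R^{m\times n}\to\mathbb R^N$ by

$$L(Y)_i=\sum_{p\in\mathbb Z_a}\left(\frac{Y[\pi(i,p,1)]}{J[\pi(i,p,1)]}-\frac{Y[\pi(i,p,0)]}{J[\pi(i,p,0)]}\right),$$

and put $\mathcal T_0=\mathcal T\cap\ker L$. Since $L$ maps $\mathcal T$ onto $\mathbb R^N$, we have $\dim\mathcal T_0=\dim\mathcal T-N$.

**PROPOSITION 3.** *If all labels are nonzero, then $\operatorname{im}DJ_{G_\omega}(c)$ contains $\mathcal T_0$, and $L$ maps it onto the column space of $W$. The dimension $d$ of $G_\omega$ satisfies*

$$d=\dim\mathcal T_0+\operatorname{rank}W,\qquad (2a-1)N\le d\le 3aN,\qquad \dim\mathcal T\le d+N.\tag{3.3}$$

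*Proof.* Varying the direct edges yields all matrices supported on the masked positions. Next, change the labels of the links $(i,0,p)$ and $(i,\ell,p)$ at relative rates $\xi_p$ and $\eta_p$. The exposed entry of $\pi(i,p,\sigma)$ changes at relative rate $\xi_p+\eta_{p-\sigma}$, and the exposed entries of other strands do not change. This linear map is given by the incidence matrix of a cycle of length $2a$, which has rank $2a-1$. Its image is therefore the whole hyperplane $L(Y)_i=0$ in the exposed coordinates of strand $i$. This proves the inclusion of $\mathcal T_0$.

The map $L\circ DJ_{G_\omega}(c)$ is the derivative of $(\log|\kappa_i|)_i$. By (3.2), its image is the column space of $W$. Since $\operatorname{im}DJ_{G_\omega}(c)\subseteq\mathcal T$, the formula for $d$ follows. The inequalities follow from $2aN\le\dim\mathcal T\le3aN$. □

### 3.4. Arbitrary Preaccumulation.

A single real constant can encode any amount of information, so it is not enough to count the graphs that might represent $G_\omega$. We instead recover $\omega$ from one zero pattern.

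**PROPOSITION 4.** *For all but a fraction $q^{-a^2N/100}$ of the choices of $\omega$, every representation $H$ of $G_\omega$ with $\dim H\le\dim G_\omega+N/4$ has more than*

$$\frac{a^2N\log q}{50\log N}$$

*edges.*

*Proof.* Let $s$ be the integer part of this number. Since $N\ge\Delta\ge\max\{16a^2,q\}$, we have $s\le a^2N$. Call $\omega$ *compressible* if $G_\omega$ has a representation $H$ as above with at most $s$ edges. We show that a compressible $\omega$ has a short description.

*Half of the strands determine the rest.* Choose $c\in U$ with all labels nonzero, and put

$$A=L\circ DJ_H(\varphi(c)).$$

This matrix has $N$ rows and one column for each variable edge of $H$. By (2.1) and Proposition 3, the image of $DJ_H(\varphi(c))$ contains $\mathcal T_0\subseteq\ker L$, and the column space of $A$ contains that of $W$. By (3.3),

$$\operatorname{rank}A\le\dim H-\dim\mathcal T_0\le N/4+\operatorname{rank}W\le N/2 .$$

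Choose a set $I$ of rows and a set $F$ of columns such that $A_{IF}$ is nonsingular of order $\operatorname{rank}A$. This order is positive because $W\ne0$. Every vector $w$ in the column space of $A$ satisfies $w=A_{\cdot F}A_{IF}^{-1}w_I$. Hence

$$\det(A_{IF})\,W=A_{\cdot F}\operatorname{adj}(A_{IF})\,W_{I\cdot}\,.\tag{3.4}$$

*Passing to polynomials.* Regard *all* labels of $H$, including the constants, as indeterminates $t$. Let $\hat J(t)$ be the resulting path matrix, whose entries have degree at most $s$. Let $\Pi(t)$ be the product of its $2aN$ entries at the exposed positions. For $e\in F$ define

$$\hat A_{ie}(t)=\Pi(t)\sum_{p\in\mathbb Z_a}\left(\frac{\partial_e\hat J[\pi(i,p,1)]}{\hat J[\pi(i,p,1)]}-\frac{\partial_e\hat J[\pi(i,p,0)]}{\hat J[\pi(i,p,0)]}\right).$$

These are polynomials of degree at most $2aNs$. They depend only on the unlabeled multigraph of $H$, with its inputs and outputs named.

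Let $t^0$ consist of $\varphi(c)$ and the constants of $H$. Then $\hat J(t^0)=J_{G_\omega}(c)$, so $\Pi(t^0)\ne0$ and $\hat A(t^0)=\Pi(t^0)A_{\cdot F}$. Consider the matrix

$$\hat A(t)\,\operatorname{adj}\big(\hat A_{IF}(t)\big)\,W_{I\cdot}\,.\tag{3.5}$$

Its $N^2/4$ entries are polynomials of degree at most $aN^2s$ in at most $s$ variables. By (3.4), its value at $t^0$ is a nonzero multiple of $W$. The zero pattern of (3.5) at $t^0$ thus gives the support of $W$, which determines $\omega$.

*Counting.* We have shown that $\omega$ is determined by the following data.

1. The unlabeled multigraph of $H$, without isolated intermediate vertices. Its vertices can be drawn from a fixed set of size $n+m+2s<N^2$, so there are at most $N^{4s}$ choices.
2. The set $F$, with at most $2^s\le N^s$ choices.
3. The set $I$ and the words $\omega_i$ for $i\in I$. These determine $W_{I\cdot}$, and there are at most $2^Nq^{a^2N/2}$ choices.
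4. A zero pattern of (3.5), whose entries are determined by items 1–3. By Section 2.2 there are at most $(aN^4s/4+1)^s\le N^{7s}$ choices.

Since $2^N\le q^{a^2N/4}$ and $N^{12s}\le q^{0.24\,a^2N}$, at most $q^{0.99\,a^2N}$ of the $q^{a^2N}$ choices of $\omega$ are compressible. □

### 3.5. Preaccumulation without Division.

Proposition 4 counts all edges. If divisions are excluded, we can bound the variable edges alone, and no counting is needed.

**PROPOSITION 5.** *For every $\omega$, a scarcity-preserving representation $H$ of $G_\omega$ whose preaccumulation is analytic in a neighborhood of $c=0$ has at least $\frac34a^2N$ variable edges.*

*Proof.* At least $3N/4$ rows of $W$ lie outside a fixed row basis. Let $i$ be one of these rows, and let $e$ be any link of strand $i$. We show that $dc_e$ is a linear combination of the differentials at $0$ of the components of $\varphi$. The proposition follows, because these are at least $\frac34a^2N$ independent linear forms.

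There is an integer vector $\lambda$ with $\lambda^TW=0$ and $\lambda_i\ne0$. By (3.2) we have $\prod_j\kappa_j^{\lambda_j}=1$. Clearing denominators gives an identity

$$\prod_{\pi\in\mathcal A}J[\pi]^{k_\pi}=\prod_{\pi\in\mathcal B}J[\pi]^{k_\pi}\tag{3.6}$$

with positive integer exponents. Here $\mathcal A$ and $\mathcal B$ are disjoint sets of paths $\pi(j,p,\sigma)$, and their union includes all such paths of strand $i$. Since $X_H=X_{G_\omega}$, the identity also holds for the polynomials $J_H[\pi]$ in the variable labels of $H$.

Let $\pi$ be one of the two paths through $e$ from Proposition 1, say $\pi\in\mathcal A$. In the ring of power series in $c$, each coordinate is a prime element, and $J_H[\pi]\circ\varphi$ is the monomial $\prod_{e'\in\pi}c_{e'}$. Hence some irreducible factor $f$ of the polynomial $J_H[\pi]$ satisfies $c_e\mid f\circ\varphi$.

By (3.6), $f$ also divides $J_H[\pi']$ for some $\pi'\in\mathcal B$. Thus $f\circ\varphi$ divides the monomials of both $\pi$ and $\pi'$. In particular $\pi'$ contains $e$. By Proposition 1, the two paths have no other edge in common. It follows that

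$$f\circ\varphi=u\,c_e\qquad\text{with }u(0)\ne0 .$$

Differentiating at $0$ proves the claim. □

### 3.6. Choice of the Parameters.

*Proof of Theorem 2.* Put $a=\lceil h/2\rceil$. Then $a\ge2$, the depth $2a-1$ is at most $h$, and $3a\le2h$. For $q\ge a$ the definitions give, in turn,

$$\Delta\le q^7,\quad M\le q^{15},\quad P\le q^{37},\quad Q\le q^{38},\quad N\le q^{418},\quad 3aN\le q^{421}.$$

Take $C=421$, and let $q\ge a$ be maximal with $3aN\le D$. The value $q=a$ qualifies, because $a\le h$. Replacing $q$ by $q+1$ increases $\Delta$, $M$, $P$, $2^r$, and $N$ by factors bounded by an absolute constant. By (3.3), every $G_\omega$ therefore has dimension $d$ with $\gamma D\le d\le D$, provided that $\gamma$ is small enough. Also by (3.3),

$$\frac d{2h}\le N\le\frac{3d}{2h},\qquad a^2N\ge\frac{hd}6.\tag{3.7}$$

Let $G=G_\omega$, where $\omega$ satisfies the conclusion of Proposition 4.

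(a) By (3.7), the allowed excess $d/(8h)$ in dimension is at most $N/4$. Proposition 4 and $N\le q^{418}$ give more than $hd/(6\cdot50\cdot418)$ edges. The last assertion of (a) follows from (2.1).

(b) This follows from Proposition 5 and (3.7).

(c) The number of nonzero entries is $\dim\mathcal T\le d+N\le(1+\frac2h)d$.

For the second claim, give the label 1 to every link $(i,\tau,p)$ with $0<\tau<\ell$, and keep the shared labels. Let $\Lambda_{p,\sigma}$ be the product of the original link labels on $\pi(i,p,\sigma)$. The new labels $\xi_p$ and $\eta_p$ of the first and last links of strand $i$ must satisfy

$$\xi_p\,\eta_{p-\sigma}=\Lambda_{p,\sigma}\qquad(p\in\mathbb Z_a,\ \sigma\in\{0,1\}).$$

Set $\xi_0=1$ and solve these equations one after another around the cycle. The last equation holds automatically, since $\prod_p\Lambda_{p,0}=\prod_p\Lambda_{p,1}$. All exposed entries are now correct, and the direct edges can be relabeled to correct the masked entries.

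This preaccumulation is rational. The new graph arises from $G$ by fixing labels, so its dimension is at most $d$. It has $\dim\mathcal T+N/4\le d+5N/4\le(1+\frac2h)d$ variable edges. □

**COROLLARY 3.** *There is an $\varepsilon>0$ such that, for arbitrarily large $d$, some free graph of dimension $d$ has the following properties. Its Jacobian has at most $2d$ nonzero entries. Yet every representation with the minimum number $d$ of variable edges needs at least $d^{1+\varepsilon}$ additions per Jacobian-vector product.*

*Proof.* Apply Theorem 2 with $D=h^C$ and $h$ large. Let $H$ be a representation with $d$ variable edges, and delete its edges with constant label zero. Whenever an intermediate vertex has a single incoming edge and that edge is constant, fold the constant into the outgoing edges and remove the vertex. These steps keep the number of variable edges and do not increase the number of additions.

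Afterwards, every vertex of in-degree one is an output or the head of a variable edge. There are at most $m+d\le2d$ such vertices. Each vertex of larger in-degree has at most twice as many incoming edges as additions. By Theorem 2(a), there are at least $(\gamma h-2)d/2$ additions. Since $h\ge d^{1/C}$, any $\varepsilon<1/C$ works for large $h$. □

## 4. Case Studies.

### 4.1. Depth Three.

For $a=2$ a strand has four links, and its exposed entries form a $2\times2$ submatrix. The quotient $\kappa_i$ is the cross ratio of this submatrix. The links merely scale its rows and columns, so $\kappa_i$ equals the cross ratio of four shared labels. The word of the strand selects these four labels.

Through each $g\in\Gamma$ in a block pass $16q^2$ strands, but there are only $4q^2$ shared edges at $g$. The cross ratios therefore satisfy at least $12q^2$ independent multiplicative relations at each $g$, and the relations depend on the words.

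For larger $a$ the mechanism is the same. A strand then stores $a^2$ letters, while the dimension is only $O(a)$ per strand. This ratio is the source of the factor $h$.

### 4.2. Four Representations of One Graph.

The graph $G$ of Theorem 2 has at most $a^2N+aN+N/4=O(dh)$ edges. The table compares four of its representations.

| Representation | Dimension | Variable edges | All edges |
|---|---|---|---|
| Best scarcity-preserving one without division | $d$ | $\Theta(dh)$ | $\Theta(dh)$ |
| Rescaled as in Theorem 2(c) | $d$ | $\le(1+\frac2h)d$ | $\Theta(dh)$ |
| Frozen as in Theorem 1(b) | $d$ | $d$ | $\Theta(dh)$ |
| Accumulated matrix | $\le(1+\frac2h)d$ | $\le(1+\frac2h)d$ | $\le(1+\frac2h)d$ |

Divisions save a factor of order $h$ in variable edges, but only a constant factor in all edges. The total stays at $\Omega(dh)$ up to an excess of $d/(8h)$ in dimension, and it is $O(d)$ once an excess of $2d/h$ is allowed.

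### 4.3. Large Depth.

For the exponent it is better to take $q=2$ and let $a$ grow. Then

$$\Delta=\Theta(a^2),\quad P=\Theta(a^{12}),\quad 2^r=\Theta(a^{130}),\quad d=\Theta(a^{143}).$$

Proposition 4 gives $\Omega(da/\log d)$ edges for most $\omega$, which exceeds $d^{1+1/144}$ for large $a$. We have not tried to optimize this exponent. By Theorem 1(b), it cannot exceed 2.

## 5. Conclusion: Consequences and Open Questions.

The dimension predicts exactly how many variable edges a local representation of a free graph needs. It does not predict the size of a graph that attains this number. The gap does not come from a shortage of transformation rules, since Theorem 2(a) also applies to any rule that may be added to elimination, rerouting, and constant folding.

Two consequences bear on the discussion in [15]. First, a cost measure that counts only variable or nontrivial edges can prefer a Jacobian-vector code that is polynomially slower than the accumulated matrix (Corollary 3). Second, a face elimination that keeps the dimension can leave polynomially more variable labels than a method that may divide (Theorem 2(b) and (c)). A simplification algorithm should therefore be allowed to trade some scarcity for size. Our graphs are artificial and very large, and we make no claim about how often the effect occurs in applications.

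Three questions remain open.

1. If the dimension of the representation is unrestricted, does every free graph have a representation with $O(d)$ edges, or at least with $d^{1+o(1)}$ edges? Theorem 1 gives $O(\min\{dh,d^2\})$.
2. How many variable edges are needed in the worst case when the preaccumulation must be rational? The answer lies between $d$ and $dh$.
3. For unbounded depth, what is the worst-case exponent of the size of a scarcity-preserving representation? It lies between $1+1/144$ and $2$.
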